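\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Diagonal Solutions of the Riccati Inequality and the Global Stability of Extended Lotka-Volterra Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal solutions of the Lyapunov and Riccati inequalities are standard sufficient conditions for the global stability of Lotka-Volterra systems. We prove a converse. A community is \emph{extended} by giving each species finitely many prey of its own, each with one specialist predator, while keeping its interior equilibrium. Consider a community with instantaneous interactions $A$, delayed interactions $B$ and one constant delay. We show that all extensions are globally asymptotically stable, for all pairs near $A,B$, if and only if $A^TP+PA+Q+PBQ^{-1}B^TP\prec0$ for some diagonal $P\succ0$ and some $Q\succ0$. For $B=0$ this characterises diagonal Lyapunov stability. Necessity is proved by constructing periodic solutions of classical, autonomous Lotka-Volterra equations, and these can exist even when every extension is locally stable. We also treat bounded distributed delays, for which the converse requires a rescaling of the equilibrium, and identify a stronger property that is equivalent to solvability with both $P$ and $Q$ diagonal.
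\end{abstract}

\section{Introduction and Preliminaries}
Let $A,B\in\mathbb{R}^{n\times n}$, $\tau>0$ and a vector $\bar x$ with positive entries be given. The question studied here is which property of the Lotka-Volterra system
\begin{equation}\label{eq:LV}
\dot x_j(t)=x_j(t)\big[A(x(t)-\bar x)+B(x(t-\tau)-\bar x)\big]_j,\qquad 1\le j\le n,
\end{equation}
is \emph{equivalent} to the existence of diagonal solutions of the Riccati inequality
\begin{equation}\label{eq:Ricc}
A^TP+PA+Q+PBQ^{-1}B^TP\prec0 .
\end{equation}
The symbols $\prec,\preceq,\succ,\succeq$ refer to the usual ordering of Hermitian matrices.

Aleksandrov and Mason \cite{AM} call the pair $A,B$ \emph{diagonally Riccati stable} if \eqref{eq:Ricc} holds with $P\succ0$ and $Q\succ0$ both diagonal. They prove that $\bar x$ is then globally asymptotically stable for every delay, in \eqref{eq:LV} and in a class of generalised models. Solutions with only $P$ diagonal were studied earlier in \cite{MAS}. If $B=0$, both notions reduce to the \emph{diagonal stability} of $A$, that is, $A^TP+PA\prec0$ for a diagonal $P\succ0$. The stability theorem is then the classical one of Volterra and Goh \cite{VOL,GOH}.

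These conditions have algebraic characterisations \cite{BBP,AM,AMV}, as does \eqref{eq:Ricc} with unrestricted $P,Q$ \cite{HUM}. As stability tests they are known to be sharp in special situations, such as mutualistic systems \cite{MAS,AM}. Similarly, a diagonal dominance condition is sharp when every off-diagonal interaction has its own arbitrary delay \cite{HSO}. In those cases the obstruction is visible in the linearisation. For an isolated community there is no general converse: with three species and no delay, the weaker property of D-stability already gives global stability \cite{HS3}.

We show that a general converse does hold once the community is allowed to have neighbours of a very simple kind. To each species we attach predator-prey pairs that interact with no other species. Apart from a boundary case, global stability survives all such attachments exactly when \eqref{eq:Ricc} has a solution with $P$ diagonal (Theorem \ref{thm:Ricc}). No assumption is made on $n$ or on the signs of the entries of $A$ and $B$. This is deduced from a result for arbitrary bounded delay kernels (Theorem \ref{thm:main}). Theorem \ref{thm:Q} gives the corresponding meaning of a diagonal $Q$.

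The closest results that we know of come from robust control. Converse passivity theorems \cite{CH,KS} test a system against all passive environments, with no diagonal structure. Constant diagonal scalings are known to be necessary for robustness against structured perturbations when these may be arbitrary nonlinear or time-varying operators of bounded gain \cite{MT,SHA}. The idea that a destabilising perturbation should move power between frequencies is taken from that work; see also \cite{PT}. In our problem no such operator can be chosen, since the equations are autonomous and their quadratic nonlinearity is fixed. We show that this nonlinearity can itself carry out any required transfer of power between harmonics. It acts in the same way as the nonlinear reactances of Manley and Rowe \cite{MR}.

We write $v\gg0$ if all entries of $v$ are positive, $\mathbf 1$ for the vector of ones, and $M^*$ for the conjugate transpose of $M$. The Fourier coefficients of a $2\pi$-periodic function are $\hat f(m)=\frac1{2\pi}\int_0^{2\pi}f(t)e^{-\ii mt}\,dt$. Global asymptotic stability always refers to continuous, strictly positive initial data.

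By Schur complements, $P\succ0$ and $Q\succ0$ satisfy \eqref{eq:Ricc} if and only if
\begin{equation}\label{eq:form}
2x^TP(Ax+Bw)+x^TQx-w^TQw<0\qquad\text{for all }(x,w)\neq0 .
\end{equation}
We shall use two known results. The first is the strict discrete-time Kalman-Yakubovich-Popov lemma, applied to \eqref{eq:form} and the system $w_{k+1}=x_k$.

\begin{lemma}\cite{RAN}\label{lem:KYP}
Let $P\succ0$ be real. There is a real $Q\succ0$ satisfying \eqref{eq:Ricc} if and only if $(A+e^{-\ii\theta}B)^*P+P(A+e^{-\ii\theta}B)\prec0$ for all $\theta\in\mathbb{R}$.
\end{lemma}

The second is Theorem 2.1 of \cite{AM}, with its positive semi-definite test matrix written as a Gram matrix.

\begin{theorem}\cite{AM}\label{thm:AM}
The pair $A,B$ fails to be diagonally Riccati stable if and only if there are $h_1,\dots,h_n,k_1,\dots,k_n\in\mathbb{R}^{2n}$, not all zero, such that
$$|k_j|\le|h_j|\quad\text{and}\quad\Big\langle h_j,\sum_{l=1}^n(a_{jl}h_l+b_{jl}k_l)\Big\rangle\ge0\qquad\text{for }1\le j\le n.$$
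\end{theorem}

\section{Extended Lotka-Volterra Systems}
Let $\mu$ be an $n\times n$ matrix of finite real Borel measures on $[0,\tau]$, and put
$$(\mu*x)(t)=\int_{[0,\tau]}d\mu(s)\,x(t-s),\qquad M(\omega)=\int_{[0,\tau]}e^{-\ii\omega s}\,d\mu(s).$$
For $\bar x\gg0$, the \emph{community} $(\mu,\bar x)$ is the system $\dot x_j=x_j\,(\mu*(x-\bar x))_j$. Thus \eqref{eq:LV} corresponds to $\mu=A\delta_0+B\delta_\tau$. An \emph{extension} of $(\mu,\bar x)$ is a system
\begin{equation}\label{eq:ext}
\begin{aligned}
\dot x_j&=x_j\Big[(\mu*(x-\bar x))_j+\sum_{m\in F_j}\gamma_{jm}(u_{jm}-1)\Big],\\
\dot u_{jm}&=u_{jm}\big[-\eta_{jm}(x_j-\bar x_j)-\rho_{jm}(u_{jm}-1)-\nu_{jm}(v_{jm}-1)\big],\\
\dot v_{jm}&=v_{jm}\big[\nu_{jm}(u_{jm}-1)-\rho_{jm}(v_{jm}-1)\big],
\end{aligned}
\end{equation}
where the index sets $F_j$ are finite, possibly empty, and
$$\gamma_{jm}>0,\qquad\eta_{jm}>0,\qquad0<\rho_{jm}<\nu_{jm}.$$

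This is again a classical Lotka-Volterra system. The population $u_{jm}$ is a self-limited prey of species $j$, and $v_{jm}$ is a self-limited predator that feeds only on $u_{jm}$. The new links have no delay, and they create no new path between two of the original species. The intrinsic growth rate of species $j$ has been lowered by $\sum_m\gamma_{jm}$, so that $(\bar x,\mathbf 1,\mathbf 1)$ is an equilibrium. Stability of an extension means stability of this equilibrium.

We measure the diagonal stability of $\mu$ by the number
\begin{multline*}
\alpha(\mu)=\inf\big\{\sigma\in\mathbb{R}\mid\text{there is a diagonal }P\succ0\text{ with}\\
M(\omega)^*P+PM(\omega)\preceq2\sigma P\text{ for all }\omega\in\mathbb{R}\big\}.
\end{multline*}
It is important that the same $P$ is used at all frequencies.

\begin{theorem}\label{thm:main}
Let $\mu$ and $\bar x\gg0$ be given.
\begin{itemize}
\item[(i)] If $\alpha(\mu)<0$, every extension of $(\mu,\bar x)$ is globally asymptotically stable.
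\item[(ii)] If $\alpha(\mu)>0$, there is $T>0$ such that, for every sufficiently small $\eps>0$, some extension of $(\mu,\eps\bar x)$ has a non-constant positive $T$-periodic solution.
\end{itemize}
In (ii), every population stays within a factor $1+O(\eps)$ of its equilibrium value. The number of added species does not depend on $\eps$, and it is at most $2n^2$ when $\mu=A\delta_0$.
\end{theorem}

Part (i) combines Volterra's function with a standard use of Parseval's identity, and we include it for completeness. Part (ii), the new statement, is proved in Section \ref{sec:con}.

\vspace{3mm}
\textbf{Proof of (i):} Choose $P=\diag(p_1,\dots,p_n)\succ0$ and $\beta>0$ with $M(\omega)^*P+PM(\omega)\preceq-2\beta I$ for all $\omega$. Let $\ell(s)=s-1-\log s$, $p_{jm}=p_j\gamma_{jm}/\eta_{jm}$ and
$$V=\sum_jp_j\bar x_j\,\ell(x_j/\bar x_j)+\sum_{j,m}p_{jm}\big(\ell(u_{jm})+\ell(v_{jm})\big).$$
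Write $z=x-\bar x$. Along solutions of \eqref{eq:ext} the predation terms cancel, leaving
$$\dot V=z^TP(\mu*z)-E,\qquad E=\sum_{j,m}p_{jm}\rho_{jm}\big((u_{jm}-1)^2+(v_{jm}-1)^2\big).$$

Fix $t_1>0$ in the interval of existence, and let $\tilde z$ equal $z$ on $[0,t_1]$ and zero elsewhere. By Parseval's identity, $\int\tilde z^TP(\mu*\tilde z)\le-\beta\int|\tilde z|^2$. On $[0,t_1]$, the difference $\mu*z-\mu*\tilde z$ vanishes after time $\tau$ and is bounded by a constant times $\|z\|_\tau=\max_{[-\tau,0]}|z|$. Young's inequality now gives
$$V(t_1)+\int_0^{t_1}\Big(\frac\beta2|z|^2+E\Big)dt\le V(0)+C\|z\|_\tau^2,$$
with $C$ independent of $t_1$ and of the solution.

This estimate proves Lyapunov stability. It also confines each solution to a compact subset of the open positive orthant, so the solution is global and has bounded derivative. The deviation from equilibrium is therefore square integrable and uniformly continuous, and hence tends to zero. \hfill$\Box$

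\vspace{3mm}
\textbf{Comment:} The generalised models of \cite{AM} replace each factor $x_j$ by $g_j(x_j)$ and each deviation $x_j-\bar x_j$ by $f_j(x_j)-f_j(\bar x_j)$. Under the assumptions made there, the proof of (i) still applies if the terms of $V$ are replaced by $p_j\int_{\bar x_j}^{x_j}(f_j(s)-f_j(\bar x_j))/g_j(s)\,ds$. The converse (ii) needs none of this freedom.

\vspace{3mm}
For the converse we need a dual description of the condition $\alpha(\mu)>0$, obtained by the separation argument of \cite{BBP,AM}. A \emph{test family} for $\mu$ consists of a non-empty set $S\subseteq\{1,\dots,n\}$, distinct frequencies $\omega_1,\dots,\omega_d>0$ and vectors $y_1,\dots,y_d\in\mathbb{C}^n$ vanishing outside $S$, such that
\begin{equation}\label{eq:test}
\sum_{l=1}^d\re\Big(\overline{(y_l)_j}\,(M(\omega_l)y_l)_j\Big)>0\qquad\text{for all }j\in S.
\end{equation}
We think of the $l$th term as the power that species $j$ receives from the community at frequency $\omega_l$.

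\begin{lemma}\label{lem:dual}
A test family for $\mu$ exists if and only if $\alpha(\mu)>0$.
\end{lemma}
\textbf{Proof:} Given a test family, there is $\sigma>0$ such that the sum in \eqref{eq:test} is at least $\sigma\sum_l|(y_l)_j|^2$ for every $j$. Multiplying by arbitrary numbers $p_j>0$ and adding shows that $\alpha(\mu)\ge\sigma$.

Conversely, let $0<\sigma<\alpha(\mu)$, and let $\mathcal M$ be the closure of the bounded set $\{M(\omega)\mid\omega\in\mathbb{R}\}$. Let $K\subset\mathbb{R}^n$ be the convex hull of the vectors
$$\big(\re(\bar y_j(My)_j)-\sigma|y_j|^2\big)_{j=1}^n,\qquad M\in\mathcal M,\quad y\in\mathbb{C}^n,\quad|y|=1.$$
Then $K$ is compact. If it missed the nonnegative orthant, strict separation would give a nonnegative $p$ with $p^Tk<0$ for all $k\in K$. By compactness we could take $p\gg0$, and $P=\diag(p)$ would show that $\alpha(\mu)\le\sigma$.

So $K$ contains a nonnegative vector. Absorbing the convex weights, we obtain $M_l\in\mathcal M$ and non-zero vectors $y_l$ with
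$$\sum_l\re\Big(\overline{(y_l)_j}\,(M_ly_l)_j\Big)\ge\sigma\sum_l|(y_l)_j|^2\qquad\text{for all }j.$$
Let $S$ be the union of the supports of the $y_l$. The left side is positive for $j\in S$, and stays so when $M_l$ is replaced by a nearby $M(\omega_l)$. Since $M(-\omega)=\overline{M(\omega)}$, we may take $\omega_l\ge0$ after conjugating $y_l$ where necessary. By continuity of $M$, we may then make the frequencies positive and distinct. \hfill$\Box$

\section{Construction of Periodic Solutions}\label{sec:con}
An attached predator-prey pair can absorb power at a chosen frequency, but it cannot supply any. We therefore need each species in $S$ to have a surplus at every frequency in use, whereas \eqref{eq:test} gives only a surplus in total. We first move the test family onto the harmonics of one frequency. We then use the nonlinearity to share the surplus among these harmonics. Finally, we tune one predator-prey pair to each harmonic.

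Call real numbers $(r_m)_{m\in F}$ \emph{admissible} in either of the following cases:
\begin{itemize}
\item[(a)] $F=\{1,2,3,\dots,N\}$ and all $r_m>0$;
\item[(b)] $F=\{1,2,4,\dots,2^{N-1}\}$ and all $r_m\ne0$.
\end{itemize}
Case (b) is used only to bound the number of species when there is no delay.

\begin{lemma}\label{lem:harm}
Suppose that $\mu$ has a test family with index set $S$. Then there are $\omega_0>0$, a set $F$ and, for each $j\in S$, a real number $s_j$ and admissible numbers $(r_{jm})_{m\in F}$ with the following property. Let $c_m\in\mathbb{C}^n$ have entries $c_{jm}=r_{jm}e^{\ii ms_j}$ for $j\in S$ and $c_{jm}=0$ otherwise. Then
\begin{equation}\label{eq:total}
\sum_{m\in F}\re\big(\overline{c_{jm}}\,(M(m\omega_0)c_m)_j\big)>0\qquad\text{for all }j\in S.
\end{equation}
If $\mu=A\delta_0$, we can take $|F|=n$.
\end{lemma}
\textbf{Proof:} By Kronecker's theorem, there is $s=(s_j)_{j\in S}$ whose positive multiples are dense in the torus $(\mathbb{R}/2\pi\mathbb{Z})^S$. Given $\delta>0$, choose $R$ such that $s,2s,\dots,Rs$ are $\delta$-dense. By translation, so are any $R$ consecutive multiples of $s$.

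For any $\omega_0>0$ we can thus find integers $m_l$ with
$$\omega_l<m_l\omega_0\le\omega_l+R\omega_0$$
such that $m_ls_j$ is within $\delta$ of $\arg(y_l)_j$, modulo $2\pi$, for all $j\in S$. Here we set $\arg0=0$. The $m_l$ are distinct if $\omega_0$ is small. Put $F=\{1,\dots,\max_lm_l\}$, $r_{jm_l}=|(y_l)_j|$, and $r_{jm}=0$ for the other $m$. Taking first $\delta$ and then $\omega_0$ small, we obtain \eqref{eq:total} from \eqref{eq:test}. The inequalities persist when each vanishing $r_{jm}$, $j\in S$, is replaced by a small positive number, and we are then in case (a).

If $\mu=A\delta_0$, the sum in \eqref{eq:test} is $(AH)_{jj}$, where $H=\re\sum_ly_ly_l^*\succeq0$. Write $H=\sum_{m\in F}c_mc_m^T$ with $F=\{1,2,4,\dots,2^{n-1}\}$ and real vectors $c_m$ vanishing outside $S$. A small perturbation makes their entries in $S$ non-zero. With $s_j=0$ and $\omega_0=1$ we are in case (b). \hfill$\Box$

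\vspace{3mm}
For complex numbers $c=(c_m)_{m\in F}$, put
$$\xi(t)=2\re\sum_{m\in F}c_me^{\ii mt},\qquad J_m(c)=\re\Big(\overline{c_m}\;\widehat{\xi\dot\xi}(m)\Big).$$
The number $J_m(c)$ is the power that the quadratic term $\xi\dot\xi$ delivers to the $m$th harmonic. The next lemma is the central step. It shows that small changes of phase can produce, up to scale, any transfer that conserves the total power.

\begin{lemma}\label{lem:transfer}
Let $(r_m)_{m\in F}$ be admissible, let $s\in\mathbb{R}$, and let $(d_m)_{m\in F}$ be real numbers with $\sum_md_m=0$. There are real numbers $\theta_m$ such that $c_m^\Omega=r_me^{\ii(ms+\theta_m/\Omega)}$ satisfies
$$\lim_{\Omega\to\infty}\Omega\,J_m(c^\Omega)=d_m\qquad\text{for all }m\in F.$$
\end{lemma}
\textbf{Proof:} Write $c_m=r_me^{\ii\phi_m}$ and consider
$$\Phi(\phi)=\frac1{2\pi}\int_0^{2\pi}\frac{\xi^3}6\,dt=\sum_{k,l}r_kr_lr_{k+l}\cos(\phi_k+\phi_l-\phi_{k+l}),$$
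where the sum is over ordered pairs with $k,l,k+l\in F$. Let $f=\xi^2/2$, so that $\widehat{\xi\dot\xi}(m)=\ii m\hat f(m)$. Differentiating under the integral gives $\partial\Phi/\partial\phi_m=2\re\big(\ii c_m\overline{\hat f(m)}\big)$. Hence
$$J_m(c)=-\frac m2\,\frac{\partial\Phi}{\partial\phi_m}.$$

At the point $\phi_m=ms$, every cosine has argument zero. So the gradient of $\Phi$ vanishes there, and its Hessian is $-\Lambda$, where the symmetric matrix $\Lambda$ is given by
$$\theta^T\Lambda\theta=\sum_{k,l}r_kr_lr_{k+l}(\theta_k+\theta_l-\theta_{k+l})^2.$$
It follows that $\Omega J_m(c^\Omega)\to\frac m2(\Lambda\theta)_m$.

The kernel of $\Lambda$ contains the vector $(m)_{m\in F}$, and we claim that it is spanned by this vector. In case (a) all coefficients are positive, so a kernel vector satisfies $\theta_{k+1}=\theta_k+\theta_1$ for $k<N$. In case (b) only the terms with $k=l$ occur. The form is then a combination, with non-zero coefficients, of the squares of the $N-1$ independent linear forms $2\theta_k-\theta_{2k}$, and so has rank $N-1$. This proves the claim.

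As $\sum_md_m=0$, the vector $(2d_m/m)_{m\in F}$ is orthogonal to the kernel. It therefore equals $\Lambda\theta$ for some $\theta$, as required. \hfill$\Box$

\vspace{3mm}
\textbf{Proof of Theorem \ref{thm:main} (ii):}

\emph{Step 1: normalisation.} By Lemma \ref{lem:dual}, $\mu$ has a test family. Let $D=\diag(\bar x)$. Measuring $x_j$ in units of $\bar x_j$ takes extensions to extensions and replaces $\mu$ by $\mu D$, for which the vectors $D^{-1}y_l$ form a test family. So we may assume that $\bar x=\mathbf 1$.

Now apply Lemma \ref{lem:harm}. The change of time $t'=\omega_0t$ takes extensions to extensions and replaces $M(\omega)$ by $\omega_0^{-1}M(\omega_0\omega)$. So we may also assume that $\omega_0=1$, and we look for solutions of period $2\pi$.

\emph{Step 2: a surplus at every harmonic.} Let $G_{jm}$ be the $m$th term in \eqref{eq:total}, and let $G_j>0$ be the average of the $G_{jm}$ over $m\in F$. For each $j\in S$, apply Lemma \ref{lem:transfer} with $r_m=r_{jm}$, $s=s_j$ and $d_m=G_j-G_{jm}$. This gives amplitudes $c_{jm}^\Omega\to c_{jm}$; we keep $c^\Omega_{jm}=0$ for $j\notin S$. As $\Omega\to\infty$,
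$$\re\Big(\overline{c^\Omega_{jm}}\,(M(m)c^\Omega_m)_j\Big)+\Omega\,J_m\big((c^\Omega_{jk})_{k\in F}\big)\longrightarrow G_j>0 .$$
Fix $\Omega>0$ so large that all these expressions are positive. From now on we write $c_{jm}$ for $c_{jm}^\Omega$ and put $\xi_j^0=2\re\sum_{m\in F}c_{jm}e^{\ii mt}$. For $j\in S$ and $m\in F$ we then have
\begin{equation}\label{eq:zeta}
\zeta_{jm}:=\frac{(M(m)c_m)_j+\Omega\,\widehat{\xi^0_j\dot\xi^0_j}(m)}{c_{jm}},\qquad\re\zeta_{jm}>0 .
\end{equation}

\emph{Step 3: the equations.} Take $F_j=F$ for $j\in S$ and $F_j=\emptyset$ otherwise. In \eqref{eq:ext}, with equilibrium $\eps\mathbf 1$, substitute
\begin{equation}\label{eq:ansatz}
x_j=\eps(1+\Omega\eps\,\xi_j),\qquad u_{jm}=1-\eps^4\re W_{jm},\qquad v_{jm}=1-\eps^4\im W_{jm},
\end{equation}
and choose the parameters
\begin{equation}\label{eq:par}
\gamma_{jm}=2\Omega\eps^{-3},\qquad\eta_{jm}=\eps^4/\Omega,\qquad\rho_{jm}-\ii\nu_{jm}=-\ii m+\eps^2\lambda_{jm}.
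\end{equation}
The numbers $\lambda_{jm}\in\mathbb{C}$ are still to be determined.

For a real function $f$, let $\mathcal N(\delta,f)=f\dot f/(1+\delta f)$, so that $\dot f/(1+\delta f)=\dot f-\delta\mathcal N(\delta,f)$. Divide each equation of \eqref{eq:ext} by the corresponding population, and add $\ii$ times the third equation to the second. For $\eps\neq0$ the system becomes
\begin{align}
\dot\xi_j+2\sum_{m\in F_j}\re W_{jm}&=\eps(\mu*\xi)_j+\Omega\eps\,\mathcal N(\Omega\eps,\xi_j),\label{eq:E1}\\
\dot W_{jm}-\ii mW_{jm}&=\eps^2R_{jm},\label{eq:E2}
\end{align}
where
\begin{equation}\label{eq:R}
R_{jm}=\xi_j-\lambda_{jm}W_{jm}-\eps^2\big[\mathcal N(-\eps^4,\re W_{jm})+\ii\,\mathcal N(-\eps^4,\im W_{jm})\big].
\end{equation}
We split \eqref{eq:E2}, in the manner of Lyapunov and Schmidt, into
\begin{align}
\dot W_{jm}-\ii mW_{jm}&=\eps^2\big(R_{jm}-\hat R_{jm}(m)e^{\ii mt}\big),\label{eq:E2a}\\
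\hat R_{jm}(m)&=0.\label{eq:E2b}
\end{align}

\emph{Step 4: solving the equations.} Let $H^1_0$ and $L^2_0$ be the Sobolev and Lebesgue spaces of $2\pi$-periodic functions with mean zero. We seek a solution of the form
$$\xi_j=\xi_j^0+X_j,\qquad W_{jm}=w_{jm}e^{\ii mt}+Y_{jm}.$$
The unknowns are:
\begin{itemize}
\item real functions $X_j\in H_0^1$ with $\hat X_j(m)=0$ for $m\in F_j$;
\item complex functions $Y_{jm}\in H_0^1$ with $\hat Y_{jm}(m)=0$;
\item complex numbers $w_{jm}$ and $\lambda_{jm}$.
\end{itemize}

The function $\mathcal N(\delta,f)$ has mean zero, because it is the time derivative of a function of $f$. As periodic $H^1$ is a Banach algebra, $\mathcal N$ is a smooth map into $L_0^2$ near any point $(0,f)$ with $f\in H^1_0$. Convolution with $\mu$ is bounded on $L^2_0$ and multiplies the $m$th Fourier coefficient by $M(m)$.

Thus \eqref{eq:E1}, \eqref{eq:E2a} and \eqref{eq:E2b} form a smooth equation between real Banach spaces, defined also at $\eps=0$. Its three parts take values in real $L^2_0$, in $\{f\in L^2_0\mid\hat f(m)=0\}$ with $f$ complex, and in $\mathbb{C}$. At $\eps=0$ they read
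$$\dot\xi_j^0+\dot X_j+2\re\sum_{m\in F_j}\big(w_{jm}e^{\ii mt}+Y_{jm}\big)=0,$$
$$\dot Y_{jm}-\ii mY_{jm}=0,\qquad c_{jm}-\lambda_{jm}w_{jm}=0,$$
and are solved by $X=0$, $Y=0$, $w_{jm}=-\ii mc_{jm}$, $\lambda_{jm}=\ii/m$.

The derivative with respect to the unknowns at this solution is block triangular. Its diagonal blocks are the maps
$$Y_{jm}\mapsto\dot Y_{jm}-\ii mY_{jm},\qquad\big(X_j,(w_{jm})_m\big)\mapsto\dot X_j+2\re\sum_{m\in F_j}w_{jm}e^{\ii mt},$$
and multiplication of $\lambda_{jm}$ by $\ii mc_{jm}\ne0$. The first two are isomorphisms onto the stated spaces, as one sees from Fourier series. The implicit function theorem therefore gives a solution depending smoothly on $\eps$ near $0$. In $H^1$ we have $X=O(\eps)$ and, by \eqref{eq:E2a}, $Y=O(\eps^2)$.

\emph{Step 5: the signs of the parameters.} For $j\in S$ and $m\in F$, the $m$th Fourier coefficient of \eqref{eq:E1} gives, in view of \eqref{eq:zeta},
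$$\ii mc_{jm}+w_{jm}=\eps\,\zeta_{jm}c_{jm}+O(\eps^2).$$
From \eqref{eq:E2b} we have $\lambda_{jm}w_{jm}=c_{jm}+O(\eps^2)$. Hence
$$\frac1{\lambda_{jm}}=-\ii m+\eps\,\zeta_{jm}+O(\eps^2).$$
Since $\re\zeta_{jm}>0$, it follows that $\re\lambda_{jm}>0$ for all small $\eps>0$. For such $\eps$,
$$0<\rho_{jm}=\eps^2\re\lambda_{jm}<m-\eps^2\im\lambda_{jm}=\nu_{jm},$$
so \eqref{eq:par} defines an extension of $(\mu,\eps\mathbf 1)$.

The functions \eqref{eq:ansatz} are continuous and $2\pi$-periodic, and they lie within a factor $1+O(\eps)$ of the equilibrium. They are absolutely continuous and satisfy \eqref{eq:ext} almost everywhere, so they form a classical solution. This solution is not constant, because $\hat\xi_j(m)=c_{jm}\ne0$ for $j\in S$, $m\in F$. Finally, we have added $2|S||F|$ species, which by Lemma \ref{lem:harm} can be kept at most $2n^2$ when $\mu=A\delta_0$. \hfill$\Box$

\vspace{3mm}
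\textbf{Comment:} The added species can be replaced by intraspecific memory. The proof is unchanged if the term in square brackets is deleted from \eqref{eq:R}. Equation \eqref{eq:E2} is then linear, and eliminating $W$ gives a non-constant periodic solution of the $n$ species system
$$\dot x_j=x_j\Big[(\mu*(x-\eps\bar x))_j-\int_0^\infty K_j(s)\big(x_j(t-s)-\eps\bar x_j\big)\,ds\Big],$$
with $K_j(s)=\sum_m\gamma_{jm}\eta_{jm}e^{-\rho_{jm}s}\cos\nu_{jm}s$. These are kernels of positive type. So the converse also holds for Volterra's integro-differential equations with dissipative self-regulation.

\section{Applications}
We now return to \eqref{eq:LV}. With a single discrete delay, the equilibrium does not have to be rescaled.

\begin{proposition}\label{prop:fixed}
Let $\mu=A\delta_0+B\delta_\tau$ with $\tau>0$, and let $\bar x\gg0$. If $\alpha(\mu)>0$, some extension of $(\mu,\bar x)$ has a non-constant positive periodic solution.
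\end{proposition}
\textbf{Proof:} Let $(x,u,v)$ be the $T$-periodic solution from Theorem \ref{thm:main} (ii). Then
$$\big(\eps^{-1}x(t/\eps),\,u(t/\eps),\,v(t/\eps)\big)$$
solves an extension of the community with matrices $A,B$, equilibrium $\bar x$ and delay $\eps\tau$. It has period $\eps T$, so it remains a solution when the delay is changed to $\eps(\tau+kT)$ for a positive integer $k$. As $T$ does not depend on $\eps$, we may take $\eps=\tau/(\tau+kT)$ with $k$ large. \hfill$\Box$

\begin{theorem}\label{thm:Ricc}
Let $A,B\in\mathbb{R}^{n\times n}$, $\tau>0$ and $\bar x\gg0$ be fixed. The following statements are equivalent.
\begin{itemize}
\item[(i)] Inequality \eqref{eq:Ricc} holds for some diagonal $P\succ0$ and some $Q\succ0$.
\item[(ii)] For every pair in some neighbourhood of $A,B$, all extensions of the corresponding system \eqref{eq:LV} are globally asymptotically stable.
\item[(iii)] For some $\sigma>0$, no extension of the system \eqref{eq:LV} with matrices $A+\sigma I,B$ has a non-constant positive periodic solution.
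\end{itemize}
\end{theorem}
\textbf{Proof:} Let $\mu=A\delta_0+B\delta_\tau$, so that $M(\omega)=A+e^{-\ii\omega\tau}B$. By Lemma \ref{lem:KYP} and the compactness of the unit circle, (i) is equivalent to $\alpha(\mu)<0$.

$(i)\Rightarrow(ii)$: The strict inequality \eqref{eq:Ricc} holds for all nearby pairs, and Theorem \ref{thm:main} (i) applies to each of them.

$(ii)\Rightarrow(iii)$: Take $\sigma$ small.

$(iii)\Rightarrow(i)$: Proposition \ref{prop:fixed} gives $\alpha(\mu)+\sigma=\alpha(\mu+\sigma I\delta_0)\le0$, and so $\alpha(\mu)<0$. \hfill$\Box$

\vspace{3mm}
In particular, if (ii) holds for one positive delay and one interior equilibrium, it holds for all of them. Setting $B=0$ gives a converse to the theorem of Volterra and Goh that involves only ordinary differential equations.

\begin{corollary}\label{cor:ODE}
Fix $\bar x\gg0$. A matrix $A$ is diagonally stable if and only if, for every $A'$ in some neighbourhood of $A$, all extensions of $\dot x_j=x_j[A'(x-\bar x)]_j$ are globally asymptotically stable. It is enough to consider extensions with at most $2n^2$ added species.
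\end{corollary}

The next example shows that Theorem \ref{thm:Ricc} is false with local stability in place of global stability. It could therefore not have been proved by linearisation.

\begin{example}
Let $1<\kappa<2$ and
$$A=\begin{pmatrix}-1&\kappa\\-\kappa&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&\kappa\\\kappa&0\end{pmatrix}.$$
With $y_1=(1,1)^T$ and $\omega_1=2\pi/\tau$, the two species receive the powers $2\kappa-1$ and $-1$. With $y_2=(1,-1)^T$ and $\omega_2=\pi/\tau$, they receive $-1$ and $2\kappa-1$. Both totals are positive, so this is a test family. By Lemma \ref{lem:dual} and Proposition \ref{prop:fixed}, for any $\tau>0$ and $\bar x\gg0$ some extension has a non-constant periodic solution.

However, every extension is locally exponentially stable. Indeed, after eliminating the added species from the linearisation, a characteristic root with $\re s\ge0$ would satisfy $Z_1Z_2=\kappa^2q$, where
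$$q=e^{-2s\tau}-1,\qquad Z_j=1+\frac s{\bar x_j}+\sum_m\frac{\gamma_{jm}\eta_{jm}(s+\rho_{jm})}{(s+\rho_{jm})^2+\nu_{jm}^2}.$$
Partial fractions show that $\re Z_j\ge1$, so
$$|Z_1Z_2|+\re(Z_1Z_2)\ge\re(Z_1\bar Z_2)+\re(Z_1Z_2)=2\re Z_1\re Z_2\ge2.$$
On the other hand, $|q+1|\le1$ gives $|q|+\re q\le|q|-|q|^2/2\le1/2$. Together these would force $\kappa^2\ge4$.
\end{example}

\section{The Role of a Diagonal $Q$}
Condition (i) of Theorem \ref{thm:Ricc} is strictly weaker than diagonal Riccati stability in the sense of \cite{AM}.

\begin{example}
Let $e=(1,-1)^T/\sqrt2$ and $f=(1,1)^T/\sqrt2$, and take $A=-I$, $B=\kappa ef^T$ with $1<\kappa<2$. Then \eqref{eq:Ricc} holds with $P=I$ and $Q=\kappa ff^T+\delta ee^T$ for $0<\delta<2-\kappa$. If $Q$ is diagonal, however, the choice $x=\kappa e$, $w=f$ makes the left side of \eqref{eq:form} equal to $(\kappa^2-1)\operatorname{trace}(Q)/2>0$.
\end{example}

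A diagonal $Q$ becomes necessary when the lag is itself produced by populations, to which further species may be attached. For $L\ge1$, let $\mathcal A_L(A,B)$ be the matrix of the map on $(\mathbb{R}^n)^{L+1}$ given by
$$(w_0,w_1,\dots,w_L)\mapsto(Aw_0+Bw_L,\;w_0-w_1,\;\dots,\;w_{L-1}-w_L).$$
We call the delay-free community with this matrix and equilibrium $\mathbf 1$ the \emph{$L$-stage community} of $A,B$. In it, the lagged effect of each species passes through $L$ logistic populations, each having the previous one as its carrying capacity. The linearisation of such a chain is a gamma-distributed delay.

\begin{theorem}\label{thm:Q}
The pair $A,B$ is diagonally Riccati stable if and only if there is $\sigma>0$ such that, for every $L\ge1$, all extensions of the $L$-stage community of $A+\sigma I,B$ are globally asymptotically stable.
\end{theorem}
\textbf{Proof:} Write $A_\sigma=A+\sigma I$ and $\mathcal A=\mathcal A_L(A_\sigma,B)$. Suppose that diagonal $P,Q\succ0$ satisfy \eqref{eq:Ricc}. Choose $\sigma>0$ so that \eqref{eq:form} holds with $A_\sigma$ in place of $A$, and put $\mathcal P=\diag(P,Q,\dots,Q)$. Then
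\begin{align*}
2w^T\mathcal P\mathcal Aw={}&2w_0^TP(A_\sigma w_0+Bw_L)+w_0^TQw_0-w_L^TQw_L\\
&-\sum_{i=1}^L(w_i-w_{i-1})^TQ(w_i-w_{i-1}),
\end{align*}
which is negative for $w\ne0$. So $\mathcal A$ is diagonally stable for every $L$, and Theorem \ref{thm:main} (i) applies.

Now suppose that $A,B$ is not diagonally Riccati stable, and let $\sigma>0$ be arbitrary. Take $h_j,k_j$ from Theorem \ref{thm:AM}, and note that some $h_j$ is non-zero. For $\theta<1$ close enough to $1$,
$$\Big\langle h_j,\;\sigma h_j+\sum_l(a_{jl}h_l+b_{jl}\theta k_l)\Big\rangle>0\qquad\text{whenever }h_j\neq0 .$$
Choose $L\ge3$ with $\cos^L(\pi/L)>\theta$.

We join $h_j^0=h_j$ to $h_j^L=\theta k_j$ by vectors $h_j^1,\dots,h_j^{L-1}$ as follows. If $k_j=0$, these vectors are zero. Otherwise, each step rotates through the same angle, at most $\pi/L$, in a plane containing $h_j$ and $k_j$, and multiplies the length by $q_j=(\theta|k_j|/|h_j|)^{1/L}<\cos(\pi/L)$. In the latter case,
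$$\langle h_j^i,\,h_j^{i-1}-h_j^i\rangle\ge q_j\big(\cos(\pi/L)-q_j\big)|h_j^{i-1}|^2>0,\qquad1\le i\le L.$$

For $1\le l\le2n$, let $y_l\in\mathbb{R}^{n(L+1)}$ list the $l$th coordinates of the vectors $h_j^i$. Let $S$ be the set of positions where $h_j^i\ne0$. The last two displays say that the $y_l$, with any distinct positive frequencies, form a test family for $\mathcal A\delta_0$. By Lemma \ref{lem:dual} and Proposition \ref{prop:fixed}, some extension of the $L$-stage community has a non-constant positive periodic solution. \hfill$\Box$

\section{Concluding Remarks}
Up to small perturbations of the interaction matrices, a diagonal solution $P$ of the Lyapunov or Riccati inequality exists exactly when global stability cannot be destroyed by attaching predator-prey pairs to individual species. Consequently, no open condition on the interaction matrices that guarantees global stability of all extensions can cover more communities than this one. A diagonal $Q$ expresses the same robustness for the populations that transmit the lag.

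Some questions remain. Theorem \ref{thm:main} does not decide the case $\alpha(\mu)=0$. Our extensions have finely tuned parameters of very different sizes, and we have bounded the number of added species only when there is no delay. We have also not determined whether the periodic solutions can be made attracting.

\end{document}
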